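# The Exact Privacy of Dropout Above a Critical Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case Rényi differential privacy of noisy gradient descent with dropout, where the clipped gradient may depend arbitrarily on the secret mask. The existing analysis reveals part of the mask and reduces to disjoint model splitting. We keep the whole mask secret and show that, above a critical noise level, dropout with keep rate $p$ has *exactly* the Rényi privacy of the Gaussian mechanism with sensitivity $\sqrt p$. Below that level it is strictly less private. For $p\ge 1/2$, the critical noise variance at order $\alpha$ is $2(1-p)+p(\alpha-1)+o(1)$ as $\alpha\to\infty$. For $p<1/2$ we determine it to leading order. We also find the exact low-noise asymptotics, where the worst gradient is the MinHash of the mask. Finally, for wide models, no distribution over submodels of the same size is more private than dropout.

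## 1 Introduction

Differentially private training clips each sample's gradient and adds Gaussian noise to the sum (Abadi et al., 2016). The noise costs accuracy, so it is useful to credit any other secret randomness that training already contains. Dong, Chen and Özgür (2025) identified one such source: the choice of the submodel that a sample updates. They analyzed a uniform choice among $d$ disjoint submodels. They treated dropout at rate $1/2$ by conditioning on the pair formed by the mask and its complement, and remarked that the discarded randomness might give a better bound.

In this paper, we ask: exactly how private is dropout, and can any other way of drawing submodels do better? Disjoint splitting has an evident worst case, with one unit vector per submodel. Under dropout, the gradient can be any function of the mask that vanishes on the dropped units. We must therefore maximize a divergence over vector-valued functions on a cube of unbounded dimension.

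Earlier work does not address this maximization. The mixture arising from disjoint splitting also describes random allocation, and its privacy can be computed accurately (Feldman and Shenfeld, 2025; 2026). No accountant for that mixture can recover the randomness lost by conditioning. Analyses of sparsification mask a fixed gradient under extra coordinate-wise or block-wise norm bounds (Xiao et al., 2023; Chen et al., 2024; Asi et al., 2025). Dong and Özgür (2026) study optimal *data* subsampling in the limits of high and low noise. There, each iteration has its own clipping budget, whereas here the surviving units share one.

**Our Contributions:**

*An Exactly Gaussian Regime.* With clipping norm $1$ and noise variance $\sigma^2$, the worst-case Rényi divergence of dropout equals $\alpha p/(2\sigma^2)$ if and only if $\sigma$ is at least a critical value. Disjoint splitting never attains this value of the divergence. We bound the critical noise explicitly and find its asymptotics for every $p$.

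*Low Noise.* We determine the worst-case divergence at every integer order up to an exponentially small error. At order $2$, which governs subsampled training, our bound improves on disjoint splitting at every noise level.

*Optimality.* As the width grows, every scheme that keeps at least a fraction $p$ of the units leaks at least as much as dropout.

## 2 Background and Definitions

Two datasets are adjacent if one is obtained from the other by adding a sample.

**Definition 2.1** (Mironov, 2017). For $\alpha>1$, let $D_\alpha(P\Vert Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. A mechanism is $(\alpha,\epsilon)$-RDP if this divergence between its outputs on adjacent datasets is at most $\epsilon$, in both directions.

RDP costs add under adaptive composition, so we study one iteration. Throughout, $0<p<1$, $q=1-p$, the clipping norm is $1$, and $\theta=1/\sigma^2$.

The parameters form $n$ blocks, one for each droppable unit. A weight touching several such units is assigned to any one of them. Weights touching none are clipped and accounted for separately, as in Dong et al. (2025). Each sample independently draws a fresh secret mask $M\sim\mu$ with i.i.d. Bernoulli$(p)$ entries. Let $\Pi_M$ be the projection onto the blocks with $M_i=1$.

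**Definition 2.2.** An *update rule* is a map $g$ with $\|g(M)\|\le1$ and $\Pi_Mg(M)=g(M)$. Let $P_g=\mathbb E_M\,\mathcal N(g(M),\sigma^2I)$ and $Q=\mathcal N(0,\sigma^2I)$. Define
$$\epsilon_p(\alpha,\sigma)=\sup\ \max\{D_\alpha(P_g\Vert Q),\,D_\alpha(Q\Vert P_g)\},$$
where the supremum is over $n$, the block sizes and $g$.

One iteration is $(\alpha,\epsilon_p(\alpha,\sigma))$-RDP, because adding the other samples' gradients is post-processing. No smaller constant holds for all models and losses, since a smooth loss can have any prescribed gradients at $2^n$ distinct masked weight vectors. Our explicit attacks need only the rules
$$g_h(M)=\Pi_Mh/\|\Pi_Mh\|\qquad(0/0:=0),$$
which are clipped gradients of steep linear losses.

We use the following known tools.

**Proposition 2.3.** Let $X$ be a bounded random vector in $\ell^2$ with countably many values, and let $X_1,X_2,\dots$ be independent copies. For a standard Gaussian sequence $x$, put $L_t(x)=\mathbb E_X\exp(\sqrt t\langle X,x\rangle-t\|X\|^2/2)$.

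(a) For integer $\alpha\ge2$, $\ \mathbb EL_t^\alpha=\mathbb E\exp\big(t\sum_{1\le a<b\le\alpha}\langle X_a,X_b\rangle\big)$.

(b) For $l\ge2$ and any constant $c$, $\ \|L_t-c\|_l\le\|L_{(l-1)t}-c\|_2$.

(c) Suppose $X$ has finitely many values in $\mathbb R^m$, and let $P=\mathbb E\,\mathcal N(X,\sigma^2I)$. For $\alpha>1$, $D_\alpha(Q\Vert P)\le D_\alpha(P\Vert Q)=\frac1{\alpha-1}\log\mathbb EL_\theta^\alpha$. The ratio $D_\alpha(P\Vert Q)/\alpha$ is nondecreasing in $\alpha$ and is at least $\theta\|\mathbb EX\|^2/2$.

Part (a) is the moment formula used by Dong et al. (2025). Part (b) is Gaussian hypercontractivity, and part (c) follows from a convexity theorem of W.-K. Chen (2023). Appendix A.1 gives the precise statements and deductions.

## 3 Main Results

### 3.1 Main Technical Result

Define
$$s_p=\begin{cases}1/p,&p\ge1/2,\\[2pt] \dfrac{2q\log(q/p)}{q-p},&p<1/2.\end{cases}$$

**Theorem 3.1.** For all $\alpha>1$ and $\sigma>0$, we have $\epsilon_p(\alpha,\sigma)\ge\alpha p/(2\sigma^2)$. For each integer $\alpha\ge2$ there is a number $\sigma_*=\sigma_*(\alpha,p)$ such that
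$$\epsilon_p(\alpha,\sigma)=\frac{\alpha p}{2\sigma^2}\quad\Longleftrightarrow\quad\sigma\ge\sigma_* .$$
When $\sigma\ge\sigma_*$, equality also holds at all real orders in $(1,\alpha]$. Moreover:

(i) For all $p$ and $\alpha$,
$$2q+p(\alpha-1)\le\sigma_*^2\le\big(3-2p^2+q/3\big)(\alpha-1).$$

(ii) For fixed $p\ge1/2$ and $\alpha\to\infty$, $\ \sigma_*^2=2q+p(\alpha-1)+o(1)$.

(iii) For fixed $p<1/2$ and $\alpha\to\infty$, $\ 0\le\sigma_*^2-(\alpha-1)/s_p=O(\sqrt\alpha)$.

**Remark 3.2.** By (i), equality holds at every integer order $\alpha\le1+0.3\sigma^2$, whatever the keep rate. For rate $1/2$, part (ii) reads $\sigma_*^2=(\alpha+1)/2+o(1)$.

**Remark 3.3.** For splitting into $d\ge2$ disjoint submodels, the cost at integer order $\alpha$ is
$$\frac1{\alpha-1}\log\mathbb E\exp\Big(\theta\sum_{a<b}\mathbf 1\{J_a=J_b\}\Big),\tag{1}$$
with $J_a$ i.i.d. uniform on $[d]$ (Dong et al., 2025). By Jensen's inequality, this strictly exceeds $\alpha/(2d\sigma^2)$ for every $\sigma$. The expectation in (1) is a mean-field Potts partition function. Fittingly, $s_p$ is the critical point of the mean-field random-cluster model with cluster weight $1/p$ (Bollobás et al., 1996), even when $1/p$ is not an integer. Our proofs do not use this fact.

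### 3.2 Dropout at Low Noise

At low noise, the adversary does best by putting the whole gradient on the first surviving unit. This is the MinHash rule (Broder, 1997). It is also how a max-pooling layer routes gradients after dropout. Under this rule, $\alpha$ independent masks of unbounded width select the same unit with probability
$$\kappa_\alpha=\sum_{i\ge0}(pq^i)^\alpha=\frac{p^\alpha}{1-q^\alpha}.$$

**Theorem 3.4.** For all $\sigma>0$ and integers $\alpha\ge2$,
$$\frac{\log\kappa_\alpha}{\alpha-1}\ \le\ \epsilon_p(\alpha,\sigma)-\frac{\alpha\theta}2\ \le\ \frac{\log\big(\kappa_\alpha+(\alpha+\theta)e^{-\theta}\big)}{\alpha-1}.$$
At order $2$,
$$\frac p{2-p}(e^\theta-1)\ \le\ e^{\epsilon_p(2,\sigma)}-1\ \le\ p\theta+\frac p{2-p}(e^\theta-1-\theta).\tag{2}$$

For $p=1/d$, formula (1) has the larger low-noise constant $p^{\alpha-1}$ in place of $\kappa_\alpha$. It gives $p(e^\theta-1)$ for the middle quantity in (2). Keeping the partition secret therefore helps at order $2$ for every $\sigma$, by a factor tending to $2-p$ as $\sigma\to0$.

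The key step is that MinHash is extremal for the entire spectrum of the second moment matrix. Call $g:\{0,1\}^{\mathbb N}\to\ell^2$ a *normalized rule* if it has countably many values and, almost surely, $\|g\|=1$ and $0\le g_i\le M_i$ for all $i$.

**Lemma 3.5.** For a normalized rule, the $k$ largest eigenvalues of $\Sigma=\mathbb E\,gg^\top$ sum to at most $1-q^k$. Hence $\operatorname{tr}\Sigma^\alpha\le\kappa_\alpha$.

For rules that output basis vectors, the case $\alpha=2$ is the correlated sampling bound of Bavarian et al. (2020). The proofs of Lemma 3.5 and Theorem 3.4 are in Appendix A.2.

Normalized rules suffice for all our upper bounds. Given an update rule, replace each block by its norm. Then add infinitely many units, and put $\sqrt{1-\|g\|^2}$ on the first surviving new one. No inner product $\langle g(M),g(M')\rangle$ decreases, so no moment in Proposition 2.3(a) decreases.

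### 3.3 Optimality and Data Subsampling

**Theorem 3.6.** For each $N$, let $\mu_N$ be any distribution on masks that keep at least $pN$ of $N$ units. Let $\epsilon(\mu_N;\alpha,\sigma)$ be its worst-case cost over block sizes and update rules. Then, for all $\alpha>1$ and $\sigma>0$,
$$\epsilon(\mu_N;\alpha,\sigma)\ge\frac{\alpha p}{2\sigma^2},\qquad\liminf_{N\to\infty}\epsilon(\mu_N;\alpha,\sigma)\ge\epsilon_p(\alpha,\sigma).$$

The proof is in Appendix A.3. Our results also carry over to minibatches.

**Corollary 3.7.** Combine dropout with Poisson subsampling at rate $\gamma$, and let $\alpha\ge2$ be an integer. If $\sigma\ge\sigma_*(\alpha,p)$, the worst-case RDP cost equals that of the Poisson subsampled Gaussian mechanism with sensitivity $\sqrt p$. For any fixed $\sigma$, the cost is $\frac\alpha2\gamma^2(e^{\epsilon_p(2,\sigma)}-1)+O(\gamma^3)$ as $\gamma\to0$.

The proof is in Appendix A.4.

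### 3.4 Proof Overview of Theorem 3.1

Let $\alpha\ge2$ be an integer and put $s=(\alpha-1)\theta$. For independent masks $M^1,\dots,M^\alpha$, write
$$K_{ab}=\langle g(M^a),g(M^b)\rangle,\qquad K=K_{12},\qquad Z=\mathbb E\exp\Big(\theta\sum_{a<b}(K_{ab}-p)\Big).$$
By Proposition 2.3, $\epsilon_p(\alpha,\sigma)\le\alpha p\theta/2$ if and only if $Z\le1$ for every update rule.

The lower bounds on $\sigma_*$ come from a linear loss with one heavy coordinate and many light ones.

**Lemma 3.8.** Some update rule has $Z>1$ if $\sigma^2<2q+p(\alpha-1)$. The same holds if $p<1/2$ and $s>s_p$.

The next lemma explains why equality is possible at all: a rule can make $K$ fluctuate only by lowering its mean. Disjoint splitting lacks this property, since there $K$ is Bernoulli with mean exactly $1/d$.

**Lemma 3.9.** Every normalized rule satisfies $\mathbb E(K-p)^2\le(6-4p^2)(p-\mathbb EK)$.

This gives (i). The sharp threshold requires three more lemmas. The first controls how far the gradient can extend in a fixed direction.

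**Lemma 3.10.** Let $u\in\ell^2$ be a unit vector. Put $Y=\|\Pi_Mu\|$, $y=\mathbb EY$ and $v=\operatorname{Var}Y=p-y^2$. For $\lambda\ge0$,
$$\log\mathbb Ee^{\lambda Y}\le\lambda y+\frac{\lambda^2v}{2ps_p}-\psi(\lambda v).$$
Here $\psi\equiv0$ if $p<1/2$. If $p\ge1/2$, then $\psi$ depends only on $p$, is strictly increasing, and has $\psi(0)=0$.

The second compares $Z$ with its mean-field approximation. For a normalized rule, let
$$F(z)=\log\mathbb Ee^{s\langle g,z\rangle}-\tfrac s2(\|z\|^2+p).$$

**Lemma 3.11.** The function $F$ has a maximizer $z\ne0$. Let $d\nu/d\mu\propto e^{s\langle g,z\rangle}$ and $\tau=\|\operatorname{Cov}_\nu g\|_{\mathrm F}^2$. Then $z=\mathbb E_\nu g$ and
$$\log Z\le\alpha F(z)+s\sqrt\alpha.\tag{3}$$
Along any sequence with $\alpha\to\infty$, $s$ bounded and $\tau\to0$,
$$\log Z\le\alpha F(z)+\big(s^2/4+o(1)\big)\tau.\tag{4}$$

The third bounds both terms of (4) in terms of the same two quantities.

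**Lemma 3.12.** Put $u=z/\|z\|$ and $\lambda=s\|z\|$. Define $Y$ and $v$ as in Lemma 3.10, and let $r=\mathbb E_\nu(Y-\langle u,g\rangle)\ge0$. Suppose $s=(1-\eta)s_p$ with $0\le\eta<1$. Then
$$F(z)\le-s\eta v/2-\lambda r-\psi(\lambda v).\tag{5}$$
Along any sequence with $p$ fixed and $v,r\to0$,
$$\tau\le4qv+o(v+r).\tag{6}$$

These five lemmas are proved in Appendices A.5–A.9.

*Proof of Theorem 3.1.* For $h=(1,\dots,1)\in\mathbb R^n$, symmetry gives $\|\mathbb Eg_h\|^2=(\mathbb E\sqrt{\mathrm{Bin}(n,p)})^2/n\to p$. Proposition 2.3(c) then gives the general lower bound. It also gives the statement about real orders.

For each rule, $Z$ is convex in $\theta$ and equals $1$ at $\theta=0$. The set of $\theta\ge0$ for which all rules have $Z\le1$ is thus a closed interval starting at $0$. This defines $\sigma_*$, and Lemma 3.8 gives its lower bounds.

For the upper bound in (i), Proposition 2.3(a,b) gives $Z\le(\mathbb Ee^{s(K-p)})^{\alpha/2}$. Suppose $1/s\ge3-2p^2+q/3$. For $x\le sq<3$ we have $e^x\le1+x+\frac{x^2}{2(1-sq/3)}$. Lemma 3.9 therefore yields
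$$\mathbb Ee^{s(K-p)}\le1-s(p-\mathbb EK)\Big(1-\frac{s(3-2p^2)}{1-sq/3}\Big)\le1 .$$

Now suppose that the upper bound in (ii) or (iii) fails. Write $s=(1-\eta)s_p$, so that $\eta\sigma^2=\sigma^2-(\alpha-1)/s_p$. We can choose a sequence $\alpha\to\infty$, noise levels $\sigma<\sigma_*$ with $0<\eta\to0$, and normalized rules with $Z>1$, such that:

- in case (ii), $\eta\sigma^2=2q+b$ for a fixed $b>0$, and hence $\alpha\eta\ge s(2q+b)$;
- in case (iii), $\eta\sqrt\alpha\to\infty$.

In both cases $\liminf(\alpha\eta-2qs)>0$.

By (3), $F(z)\ge-s/\sqrt\alpha$. Since also $F(z)\le\lambda-sp/2$, the number $\lambda$ is eventually bounded away from $0$. By (5),
$$s\eta v/2+\lambda r+\psi(\lambda v)\le s/\sqrt\alpha.$$
Thus $r\to0$. Also $v\to0$, by the third term in case (ii) and by the first term in case (iii). Combining (4), (5) and (6),
$$\log Z\le-\frac{sv}2(\alpha\eta-2qs)-\alpha\lambda r+o(v+r).$$
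The right side is eventually nonpositive, which contradicts $Z>1$. ∎

## 4 Numerical Comparison

Table 1 evaluates $e^{\epsilon(2)}-1$ using Theorems 3.1 and 3.4. By Corollary 3.7, at a fixed order and a small sampling rate, the number of iterations allowed by an RDP budget is inversely proportional to this quantity. The entries are evaluations of formulas; we ran no training experiments.

| $p$ | $\sigma$ | Dropout, lower bound | Dropout, upper bound | Disjoint splitting | Gain at least |
|---|---|---|---|---|---|
| 1/2 | 2 | 0.1331 | 0.1331 | 0.1420 | 1.06× |
| 1/2 | 1 | 0.649 | 0.739 | 0.859 | 1.16× |
| 1/2 | 1/2 | 17.87 | 18.53 | 26.80 | 1.44× |
| 1/8 | 2 | 0.0317 | 0.0317 | 0.0355 | 1.11× |
| 1/8 | 1 | 0.133 | 0.173 | 0.215 | 1.24× |
| 1/8 | 1/2 | 3.57 | 3.81 | 6.70 | 1.75× |

*Table 1. Dropout with keep rate $p$ against splitting into $1/p$ disjoint submodels. Lower is better.*

## 5 Conclusion

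We determined the worst-case Rényi privacy of dropout exactly above a critical noise level, and asymptotically as the noise vanishes. For wide models, these values are also the limit of what any choice of equally large submodels can achieve.

Three questions remain open. We do not know the exact cost at intermediate noise below $\sigma_*$. We do not know whether the $o(1)$ term in Theorem 3.1(ii) is zero, or whether the error in (iii) is bounded. Finally, our exact statements concern Rényi divergences, and the exact $(\epsilon,\delta)$ curve of dropout is unknown.

## Appendix A: Proofs

### A.1 Proof of Proposition 2.3

For (a), write $L_t^\alpha$ as an expectation over $X_1,\dots,X_\alpha$ and integrate over $x$.

For (b), let $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,x')$, where $x'$ is an independent copy of $x$. Nelson (1973) proved that $\|T_\rho f\|_l\le\|f\|_2$ when $\rho^2=1/(l-1)$. A direct computation gives $T_\rho(L_t-c)=L_{\rho^2t}-c$.

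For (c), we use Theorem 1 of Chen (2023): if $f$ is convex on $\mathbb R^m$ and $\mathbb Ee^{\lambda f(x)}<\infty$ for all $\lambda>0$, then $\Phi(\lambda)=\lambda^{-1}\log\mathbb Ee^{\lambda f(x)}$, with $\Phi(0)=\mathbb Ef(x)$, is convex on $\mathbb R$.

Take $f=\log L_\theta$, which is convex and Lipschitz. Since $L_\theta(x)=\frac{dP}{dQ}(\sigma x)$, we have $\Phi(1)=0$ and
$$\frac{D_\alpha(P\Vert Q)}\alpha=\frac{\Phi(\alpha)-\Phi(1)}{\alpha-1},\qquad\frac{D_\alpha(Q\Vert P)}\alpha=\frac{\Phi(1)-\Phi(1-\alpha)}\alpha .$$
Comparing slopes of chords gives the ordering and the monotonicity. Letting the order decrease to $1$ gives $D_\alpha(P\Vert Q)/\alpha\ge\mathrm{KL}(P\Vert Q)$. The variational inequality $\mathrm{KL}(P\Vert Q)\ge\mathbb E_P\phi-\log\mathbb E_Qe^\phi$, with $\phi=\theta\langle\mathbb EX,\cdot\rangle$, finishes the proof. ∎

### A.2 Proofs of Lemma 3.5 and Theorem 3.4

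*Lemma 3.5.* Let $U$ have $k$ orthonormal columns in $\ell^2$, and put $B=U^\top(I-\Pi_M)U$. The eigenvalues of $B$ lie in $[0,1]$. Since $g=\Pi_Mg$ is a unit vector,
$$\|U^\top g\|^2\le\lambda_{\max}(U^\top\Pi_MU)=1-\lambda_{\min}(B)\le1-\det B .$$
Let $U_S$ consist of the rows indexed by $S$. The Cauchy–Binet formula gives
$$\det B=\sum_{|S|=k}\det(U_S)^2\prod_{i\in S}(1-M_i),\qquad\sum_{|S|=k}\det(U_S)^2=1 .$$
Hence $\mathbb E\det B=q^k$ and $\operatorname{tr}(U^\top\Sigma U)\le1-q^k$. The spectrum of $\Sigma$ is therefore weakly majorized by $(p,pq,pq^2,\dots)$. Applying the increasing convex function $x\mapsto x^\alpha$ gives the trace bound. ∎

*Theorem 3.4.* Take $h_i=\beta^i$ for $i\le n$. Let $\beta\to0$ and then $n\to\infty$. The inner products of $g_h$ converge to $K_{ab}=\mathbf 1\{J_a=J_b\}$, where $J_a$ is the first surviving unit of $M^a$. All $J_a$ agree with probability $\kappa_\alpha$, and $\kappa_2=p/(2-p)$. Proposition 2.3(a) gives both lower bounds.

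For the upper bounds, take a normalized rule, so that $0\le K\le1$. Then
$$e^{\theta K}\le1+\theta K+(e^\theta-1-\theta)K^2.$$
Lemma 3.5 gives $\mathbb EK=\|\mathbb Eg\|^2\le\lambda_{\max}(\Sigma)\le p$ and $\mathbb EK^2=\operatorname{tr}\Sigma^2\le\kappa_2$. This proves (2), which implies the general upper bound at $\alpha=2$.

For $\alpha\ge3$, keep only the pairs on a cycle through $1,\dots,\alpha$. By convexity, $e^{\theta(K-1)}\le\min\{1,K+e^{-\theta}\}$. Telescoping the product gives
$$\exp\Big(\theta\sum_{a<b}(K_{ab}-1)\Big)\le K_{12}K_{23}\cdots K_{\alpha1}+\alpha e^{-\theta}.$$
The cyclic product has expectation $\operatorname{tr}\Sigma^\alpha\le\kappa_\alpha$. ∎

### A.3 Proof of Theorem 3.6

A rule may ignore surviving units, so we can assume that every mask keeps exactly $k=\lceil pN\rceil$ units. The rule $g=M/\sqrt k$ has $\|\mathbb Eg\|^2\ge\langle\mathbb Eg,\mathbf 1\rangle^2/N=k/N$. Proposition 2.3(c) gives the first claim.

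For the second, fix a rule $g$ on $n$ units. Each injection $\iota:[n]\to[N]$ gives a rule for $\mu_N$, which places $g(M\circ\iota)$ in the corresponding blocks. Its divergence is $D_\alpha(P^\iota\Vert Q)$, where $P^\iota=\mathbb E\,\mathcal N(g(M\circ\iota),\sigma^2I)$.

For uniformly random $\iota$, the vector $M\circ\iota$ consists of $n$ draws without replacement from $k$ ones and $N-k$ zeros. Its law converges to Bernoulli$(p)^{\otimes n}$. The quantity $e^{(\alpha-1)D_\alpha(\cdot\Vert Q)}$ is convex and continuous in the $2^n$ mixture weights. Hence
$$\max_\iota D_\alpha(P^\iota\Vert Q)\ge D_\alpha(\mathbb E_\iota P^\iota\Vert Q)\to D_\alpha(P_g\Vert Q).$$
Take the supremum over $g$ and use Proposition 2.3(c). ∎

### A.4 Proof of Corollary 3.7

The subsampled output is again a Gaussian mixture, so its forward divergence is the larger one. With $L=dP_g/dQ$, its $\alpha$th likelihood moment is
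$$1+\sum_{l=2}^\alpha\binom\alpha l\gamma^l(1-\gamma)^{\alpha-l}(\mathbb E_QL^l-1).$$
If $\sigma\ge\sigma_*$, then $\mathbb E_QL^l\le e^{p\theta\binom l2}$ for all $l\le\alpha$. These are the moments of the Gaussian mechanism with sensitivity $\sqrt p$. The rules $g_h$ with $h=(1,\dots,1)$ approach all of them simultaneously.

For general $\sigma$, we have $\mathbb E_QL^l\le e^{\theta\binom l2}$. The expression is therefore $1+\binom\alpha2\gamma^2(\mathbb E_QL^2-1)+O(\gamma^3)$, uniformly in $g$. ∎

### A.5 Proof of Lemma 3.8

Fix $t\in(0,1)$. Let $h$ have first coordinate $\sqrt t$, followed by $k$ coordinates equal to $\sqrt{(1-t)/(pk)}$. Write $B_a=M^a_1$. As $k\to\infty$, the law of large numbers shows that the inner products of $g_h$ converge to
$$K_{ab}=tB_aB_b+p\sqrt{(1-tB_a)(1-tB_b)}.$$
By bounded convergence, it suffices to prove $Z>1$ for this limit.

For the first claim, let $t\to0$ and put $\beta_a=B_a-p$. Then
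$$K_{ab}-p=t\Big(\beta_a\beta_b+\frac p2(\beta_a+\beta_b)\Big)-\frac{pt^2}8(B_a-B_b)^2+O(t^3).$$
Summed over $a<b$, the coefficient of $t$ has mean $0$ and variance $\binom\alpha2p^2q\,\big(q+p(\alpha-1)/2\big)$. Also $\mathbb E(B_a-B_b)^2=2pq$. Therefore
$$Z=1+\binom\alpha2\frac{\theta^2p^2q}4\big(2q+p(\alpha-1)-\sigma^2\big)t^2+O(t^3),$$
which exceeds $1$ for small $t$.

For the second claim, choose $\sqrt{1-t}=p^2/q^2$. If the $B_a$ are instead i.i.d. Bernoulli$(q)$, the mean of $K_{ab}$ is
$$tq^2+p\big(p+q\sqrt{1-t}\big)^2=p+(q-p)^2/q.$$
This change of measure has relative entropy $\alpha(q-p)\log(q/p)$. The variational inequality gives
$$\log Z\ge\frac{\alpha s(q-p)^2}{2q}-\alpha(q-p)\log\frac qp=\frac{\alpha(q-p)^2}{2q}(s-s_p)>0.\qquad∎$$

### A.6 Proof of Lemma 3.9

Write $g_i=M_if_i$, where $f_i\in[0,1]$ is the value of $g_i$ with $M_i$ set to $1$. Thus $f_i$ depends only on the other entries of $M$. Put $a_i=\mathbb Ef_i^2$ and $b_i=\operatorname{Var}f_i$. Since $\|g\|=1$, we have $p\sum_ia_i=1$, and so
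$$\Delta:=p-\mathbb EK=p^2\sum_ia_i-p^2\sum_i(\mathbb Ef_i)^2=p^2\sum_ib_i .$$

*Step 1: a bound on $\sum_ia_i^2$.* Let $\phi=\sum_ja_j(p-M_j)$ and $V=\mathbb E\phi^2=pq\sum_ja_j^2$. Let $\phi_i$ be $\phi$ without its $i$th term. Then $\mathbb E\phi_i=0$, $\mathbb E\phi_i^2\le V$ and $\phi_i\le1$. Multiplying $\sum_iM_if_i^2=1$ by $\phi$ and taking expectations gives
$$0=-V+p\sum_i\mathbb E[f_i^2\phi_i].$$
Expanding $f_i$ around its mean gives $\mathbb E[f_i^2\phi_i]\le2(\mathbb Ef_i)\sqrt{b_iV}+b_i$. Since $p\sum_i(\mathbb Ef_i)^2\le1$, Cauchy–Schwarz yields $V\le2\sqrt{V\Delta/p}+\Delta/p$. Hence
$$V\le(1+\sqrt2)^2\Delta/p\le6\Delta/p.$$

*Step 2: the second moment.* The first-level Fourier estimate in this step is of the kind used for Levine's hat puzzle; see Heilman and Tamuz (2025). Write $K=\langle g(M),g(M')\rangle$ and
$$A=\sum_ig_i(M)^2M_i',\qquad B=\sum_ig_i(M')^2M_i.$$
Cauchy–Schwarz gives $K^2\le AB$, and $\mathbb EA=\mathbb EB=p$. With $c_{ij}=\mathbb E[g_i^2(M_j-p)]$,
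$$\mathbb EK^2-p^2\le\mathbb E(A-p)(B-p)=\sum_{i,j}c_{ij}c_{ji}\le\sum_{i,j}c_{ij}^2 .$$
Here $c_{ii}=pqa_i$, and $c_{ij}=p\,\mathbb E[f_i^2(M_j-p)]$ for $j\ne i$. By Bessel's inequality,
$$\sum_{j\ne i}c_{ij}^2\le p^3q\operatorname{Var}(f_i^2)\le4p^3q\,b_i .$$
Thus $\mathbb EK^2-p^2\le pqV+4pq\Delta\le(6q+4pq)\Delta$. Finally,
$$\mathbb E(K-p)^2=\mathbb EK^2-p^2+2p\Delta\le(6-4p^2)\Delta.\qquad∎$$

### A.7 Proof of Lemma 3.10

Let $W=Y^2=\sum_iu_i^2M_i$ and $\omega=\sum_iu_i^4$, so that $\operatorname{Var}W=pq\omega$. We have $|W-p|\ge\sqrt p\,|Y-\sqrt p|$, and squaring is $2$-Lipschitz on $[0,1]$. Therefore
$$v\le\mathbb E(Y-\sqrt p)^2\le q\omega\le4v/p.\tag{7}$$

*Step 1: removing the square root.* Put $U=(Y-y)/\sqrt v$ and $V=(W-p)/\sqrt{pq\omega}$. We claim that $\mathbb Ee^{tU}\le\mathbb Ee^{tV}$ for $t\ge0$. The proof is a crossing argument in the style of van Zwet (1964).

We have $V=H(U)$ for a strictly convex quadratic $H$. It is increasing on $[x_0,\infty)$, where $x_0=-y/\sqrt v$, and $U\ge x_0$. The inequality $H(x_0)\ge x_0$ is equivalent to $(\mathbb EY^2)^3\le(\mathbb EY)^2\,\mathbb EY^4$, which is Hölder's inequality.

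If $V=U$ almost surely, there is nothing to prove. Otherwise $H(x)-x$ is negative somewhere on $[x_0,\infty)$, because $\mathbb EV=\mathbb EU$. It therefore has two roots $a<b$ with $a\ge x_0$.

Subtract a quadratic from $e^{tx}$ to obtain a function $R$ with $R'(a)=R'(b)=0$. Since $R'$ is convex, it is nonpositive on $[a,b]$ and nonnegative elsewhere. One of the following always holds:
$$U\le V\le a,\qquad a\le V\le U\le b,\qquad b\le U\le V.$$
In each case $R(V)\ge R(U)$. The claim follows because $U$ and $V$ have the same first two moments.

*Step 2: the linear sum.* Let $\Lambda(x)=\log\mathbb Ee^{x(M_1-p)/\sqrt{pq}}$ and $w_i=u_i^2/\sqrt\omega$, so that $\sum_iw_i^2=1$. Step 1 gives
$$\log\mathbb Ee^{\lambda(Y-y)}\le\sum_i\Lambda(\lambda\sqrt v\,w_i).$$

For $p<1/2$, we use the inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013):
$$\log\mathbb Ee^{t(M_1-p)}\le\frac{(q-p)t^2}{4\log(q/p)}\qquad(t\in\mathbb R).$$
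It says that $\Lambda(x)\le x^2/(2ps_p)$, which proves the lemma in this case.

For $p\ge1/2$, we have $ps_p=1$. Put $\psi(x)=x^2/2-\Lambda(x)$, so that $\psi(0)=\psi'(0)=0$. A positive exponential tilt strictly lowers the variance of a Bernoulli$(p)$ variable, so $\psi''>0$ on $(0,\infty)$. Thus $\psi$ is nonnegative and strictly increasing on $[0,\infty)$. Finally, $\max_iu_i^2\ge\omega$, so (7) gives $\max_iw_i\ge\sqrt\omega\ge\sqrt v$. Hence $\sum_i\psi(\lambda\sqrt v\,w_i)\ge\psi(\lambda v)$. ∎

### A.8 Proof of Lemma 3.11

The function $F$ tends to $-\infty$ as $\|z\|\to\infty$. Its first term is weakly sequentially continuous, by dominated convergence, and its second is weakly upper semicontinuous. So it has a maximizer $z$. Stationarity gives $z=\mathbb E_\nu g$. This is nonzero because $g$ is a unit vector with nonnegative entries. Write $X_a=g(M^a)$.

*Proof of (3).* Let $\pi$ have density $Z^{-1}\exp(\theta\sum_{a<b}(K_{ab}-p))$ with respect to $\mu^{\otimes\alpha}$. Let $\pi_b$ be the conditional law of $M^b$ given the earlier masks, and put
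$$m_b=\mathbb E_{\pi_b}g,\qquad k_b=\mathrm{KL}(\pi_b\Vert\mu),\qquad N_b=\sum_{a<b}(X_a-m_a).$$
The chain rule for relative entropy gives
$$\log Z=\theta\,\mathbb E_\pi\sum_{a<b}(\langle X_a,m_b\rangle-p)-\sum_b\mathbb E_\pi k_b .$$
Using $2\langle m_a,m_b\rangle\le\|m_a\|^2+\|m_b\|^2$, we obtain
$$\log Z\le\sum_b\mathbb E_\pi\Big[\frac s2(\|m_b\|^2-p)-k_b\Big]+\theta\sum_b\mathbb E_\pi\langle N_b,m_b\rangle .$$
The variational inequality gives $s\|m_b\|^2-k_b\le\log\mathbb E_\mu e^{s\langle g,m_b\rangle}$. Each bracket is therefore at most $F(m_b)\le F(z)$. Orthogonality of martingale differences gives $\mathbb E_\pi\|N_b\|^2\le b-1$. Since $\|m_b\|\le1$, the last term is at most $s\sqrt\alpha$.

*Proof of (4).* We tilt at the maximizer, as in Laplace's method (Bolthausen, 1986). With $\xi_a=X_a-z$, expanding $K_{ab}$ gives the identity
$$Z=e^{\alpha F(z)}\,\mathbb E_{\nu^{\otimes\alpha}}\exp\Big(\theta\sum_{a<b}\langle\xi_a,\xi_b\rangle\Big).$$
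Under $\nu$, the variable $\langle\xi_1,\xi_2\rangle$ has mean $0$, second moment $\tau$, and absolute value at most $4$.

Apply Proposition 2.3 to $\xi_1$ and put $H=L_\theta-1$. The last expectation equals $\mathbb E(1+H)^\alpha$, and $\mathbb EH=0$. For $2\le l\le\alpha$,
$$\|H\|_l^2\le\mathbb Ee^{(l-1)\theta\langle\xi_1,\xi_2\rangle}-1\le\tfrac12(l-1)^2\theta^2e^{4(l-1)\theta}\tau .$$
Using $\binom\alpha l\le(e\alpha/l)^l$, we conclude that
$$\mathbb E(1+H)^\alpha\le1+\binom\alpha2\frac{\theta^2e^{4\theta}}2\tau+\sum_{l\ge3}\big(\alpha\theta e^{2s+1}\sqrt\tau\big)^l=1+\Big(\frac{s^2}4+o(1)\Big)\tau.\qquad∎$$

### A.9 Proof of Lemma 3.12

Note that $\langle u,g\rangle=\langle\Pi_Mu,g\rangle\le Y$, so $r\ge0$.

*Proof of (5).* By Jensen's inequality,
$$\log\mathbb Ee^{\lambda Y}-\log\mathbb Ee^{\lambda\langle u,g\rangle}=\log\mathbb E_\nu e^{\lambda(Y-\langle u,g\rangle)}\ge\lambda r .$$
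Put $t=(1-\eta)v/p\in(0,1)$. Lemma 3.10 gives
$$F(z)+\lambda r+\psi(\lambda v)\le\lambda y-\frac{(1-t)\lambda^2}{2s}-\frac{sp}2\le\frac s2\Big(\frac{p-v}{1-t}-p\Big)=-\frac{s\eta v}{2(1-t)}.$$
This implies (5).

*Proof of (6).* Implied constants depend only on $p$. We use $W$ and $\omega$ from Appendix A.7. By (7), $\omega$ and $v$ have the same order. Taking standard deviations in the identity $W-p=2\sqrt p\,(Y-\sqrt p)+(Y-\sqrt p)^2$ gives
$$\sqrt{pq\omega}\le2\sqrt{pv}+\|W-p\|_4^2/p=2\sqrt{pv}+O(\omega).$$
Hence
$$q\omega\le(4+o(1))v.\tag{8}$$

The density $\rho=d\nu/d\mu\propto e^{\lambda\langle u,g\rangle}$ lies in $[e^{-s},e^s]$. Therefore $\mathbb E_\mu|\langle u,g\rangle-y|\le e^sr+\sqrt v\to0$, and so $\|\rho-1\|_{L^2(\mu)}\to0$.

Decompose $g-\sqrt p\,u=\zeta+\chi$, where
$$\zeta=(\Pi_Mu-pu)/\sqrt p,\qquad\chi=g-\Pi_Mu/\sqrt p .$$
We have $\|\chi\|^2=(1-Y/\sqrt p)^2+2(Y-\langle u,g\rangle)/\sqrt p$. By (7) and the bound on $\rho$, it follows that $\mathbb E_\nu\|\chi\|^2=O(v+r)$.

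Under $\mu$, the entries $\zeta_i=u_i(M_i-p)/\sqrt p$ are independent and centered. Thus $\|\mathbb E_\mu\zeta\zeta^\top\|_{\mathrm F}=q\sqrt\omega$. For symmetric $B$ with $\|B\|_{\mathrm F}=1$,
$$\operatorname{Var}_\mu(\zeta^\top B\zeta)=O\Big(\sum_{i,j}B_{ij}^2u_i^2u_j^2\Big)=O(\omega).$$
Cauchy–Schwarz then gives $|\mathbb E_\mu[(\rho-1)\zeta^\top B\zeta]|=o(\sqrt\omega)$, uniformly in $B$. Hence $\|\mathbb E_\nu\zeta\zeta^\top\|_{\mathrm F}=(q+o(1))\sqrt\omega$.

For any $\beta>0$,
$$\operatorname{Cov}_\nu g\preceq\mathbb E_\nu(\zeta+\chi)(\zeta+\chi)^\top\preceq(1+\beta)\,\mathbb E_\nu\zeta\zeta^\top+(1+1/\beta)\,\mathbb E_\nu\chi\chi^\top .$$
The Frobenius norm is monotone on positive semidefinite operators. Choosing $\beta=(v+r)^{1/4}$ gives
$$\sqrt\tau\le(q+o(1))\sqrt\omega+O\big((v+r)^{3/4}\big).$$
Squaring and applying (8) gives $\tau\le4qv+o(v+r)$. ∎
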